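# Lagged pairs generically detect every local change in a Markov time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric methods for serial dependence often use only the joint distributions of the pairs $(X_t,X_{t+\ell})$. These do not determine the law of a process, so guarantees for data segmentation assume that every change is visible at some lag. We show that, for local changes in Markov time series of any order, this assumption generically holds by itself. At almost every Gaussian vector autoregression of order $r$, every perturbation of the order-$r$ transition density with a non-zero square integrable score alters some lagged pair to first order. The same holds at almost every chain on $m$ symbols, and at a Baire-typical positive continuous transition density. On $m$ symbols, all but finitely many changes of any size are visible, and the number of lags required is $1+m+\dots+m^{r-1}$ up to a factor of two. Consequently, a moving sum procedure based on pairs detects and locates every such local change at the parametric rates.

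## 1 Introduction

Data segmentation without a parametric model has developed quickly; see Song (2026) for a recent account. Most methods look for changes in the marginal distribution, either under independence (Matteson and James, 2014) or under serial dependence (Madrid Padilla et al., 2023; Jia and Diaz-Rodriguez, 2026). Luo et al. (2026) target moments up to a chosen order. At the other extreme, Khaleghi and Ryabko (2012) compare all finite-dimensional distributions, which gives consistency for ergodic segments but no rates.

McGonigle and Cho (2023) take a middle route. Their procedure, NP-MOJO, compares the joint characteristic functions of $(X_t,X_{t+\ell})$ in neighbouring windows. It responds to non-linear dependence while never handling more than two time points at once. Its theory rests on their Assumption 5, that each change alters the pair distribution at one of the chosen lags. Which changes have this property is left open. The same question arises for the generalised spectrum (Hong, 1999), auto-distance correlation (Zhou, 2012), copula spectra (Dette et al., 2015) and pairwise likelihood (Davis and Yau, 2011).

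The known general answers are negative. Rosenblatt and Slepian (1962) construct non-trivial Markov chains of order $r$ in which any $r$ variables are independent. Riechers and Crutchfield (2019) show how much structure can escape pairwise statistics. Positive results concern restricted models. Varn et al. (2002) fit binary chains of low order to the two-point correlations of a crystal, and Huang et al. (2018) identify hidden Markov models from pairs when the emission matrix is sufficiently scattered. Classical identification theory uses longer blocks of observations (Gilbert, 1959; Allman et al., 2009). One might expect no more, since a transition density of order $r$ has $r+1$ arguments and a pair distribution has two.

We prove that the negative examples are exceptional. At a generic pre-change law of order $r$, the lagged pairs respond to every direction in the fully nonparametric Markov model of order $r$. The dynamics carry an interaction among $r+1$ variables into the pair distributions at longer lags, where it cannot cancel. The exceptional set of pre-change laws does not depend on the direction, so the change may be chosen by an adversary who knows the process. We establish this for Gaussian autoregressions, for finite alphabets, and for general non-linear processes on a cube. In the first two settings we also treat changes of fixed size. We are not aware of an earlier result of this kind for general $r$. We then deduce parametric rates for an all-lag version of NP-MOJO, and determine the order of the number of lags required. Proofs are in the appendices.

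## 2 Model and measure of discrepancy

We observe $X_1,\dots,X_n\in\mathbb R^p$, where $X_t=X_t^{(j)}$ for $\theta_j<t\le\theta_{j+1}$ and $0=\theta_0<\dots<\theta_{q+1}=n$. Each $\{X_t^{(j)}\}_{t\in\mathbb Z}$ is stationary, and the dependence between segments is arbitrary. For a stationary process, write
$$\phi_\ell(u,v)=\mathbb E\exp(\imath\langle u,X_0\rangle+\imath\langle v,X_\ell\rangle),\qquad \ell\ge0 .$$
Following McGonigle and Cho (2023), we compare two processes through $d_\ell=\iint|\phi_\ell-\phi'_\ell|^2w\,du\,dv$. Here $w$ is a probability density that is positive almost everywhere. Then $d_\ell=0$ exactly when the two *pair laws* at lag $\ell$ agree.

Let the *baseline* be a stationary Markov process of order $r$. Its state is $S_t=(X_t^\top,\dots,X_{t-r+1}^\top)^\top$, and its transition density $K(y\mid x)$ is taken with respect to Lebesgue or counting measure. Put $Z_t=(S_{t-1},X_t)$. A *direction* is a function $s$ with $\mathbb E s(Z_t)^2<\infty$ and $\mathbb E\{s(Z_t)\mid S_{t-1}\}=0$. Directions are the scores of changes in $K$.

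**Assumption 1.** The transition densities $K_\tau$, $0\le\tau\le\tau_0$, have $K_0=K$, transition operators $M_\tau$ on states, and stationary state laws $\pi_\tau$.

(i) For some function $V\ge1$ and constants $C<\infty$ and $\rho<1$, we have $\|M_\tau^t(x,\cdot)-\pi_\tau\|_{TV}\le C\rho^tV(x)$, $M_\tau V^2\le CV^2$ and $\pi_\tau V^2\le C$.

(ii) For some direction $s$, $\iint(\sqrt{K_\tau}-\sqrt K-\tau s\sqrt K/2)^2\,dy\,\pi_0(dx)=o(\tau^2)$.

Part (i) is geometric ergodicity. It holds with $V=1$ for densities bounded below on a cube or a finite set. Part (ii) is differentiability in quadratic mean. Define the *response* to $s$ by
$$\dot\phi_\ell[s](u,v)=\sum_{t\le\ell}\mathbb E\{s(Z_t)\exp(\imath\langle u,X_0\rangle+\imath\langle v,X_\ell\rangle)\}.\tag{1}$$
By part (i), this is the Fourier transform of a finite signed measure.

**Lemma 1.** Under Assumption 1, let $\phi_{\ell,\tau}$ correspond to $K_\tau$. As $\tau\to0$, the ratio $(\phi_{\ell,\tau}-\phi_{\ell,0})/\tau$ is uniformly bounded by a multiple of $1+\ell$ and converges pointwise to $\dot\phi_\ell[s]$.

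We call $s\neq0$ *blind on* a set of lags $\mathcal L$ if $\dot\phi_\ell[s]\equiv0$ for all $\ell\in\mathcal L$. We call it *blind* if this holds for all $\ell\ge0$. If a non-zero direction is not blind, then $d_\ell\asymp\tau^2$ at some lag, which is the order of the squared Hellinger distance between $K_\tau$ and $K$. For $r=1$ no direction is blind.

**Example 1.** Let $X_t=\tau\tanh(X_{t-1})\tanh(X_{t-2})+\varepsilon_t$ with standard Gaussian noise. The direction at $\tau=0$ is $\tanh(X_{t-2})\tanh(X_{t-1})X_t$. It is blind, because each term of (1) contains a centred factor that is independent of the others.

## 3 Theoretical properties of lagged pairs

### 3.1 Gaussian autoregressions

Consider the baseline
$$X_t=A_1X_{t-1}+\dots+A_rX_{t-r}+\varepsilon_t,\qquad\varepsilon_t\sim_{\text{i.i.d.}}\mathcal N_p(0,\Sigma),\tag{2}$$
with stable coefficients and $\Sigma$ positive definite. The changes need be neither linear nor Gaussian. For changes of fixed size, we use the following condition on the second process $X'$, whose state is $S'_t$.

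**Assumption 2.** For square integrable $g(S'_0)$, each of the following implies $g(S'_0)=0$.

(i) $\mathbb E\{g(S'_0)\mid X'_t\}=0$ for every $t\le0$.

(ii) $\mathbb E\{g(S'_0)\mid X'_t\}=0$ for every $t\ge1-r$.

This is a completeness condition of the type used in nonparametric instrumental regression (Newey and Powell, 2003).

**Theorem 1.** Fix $p$, $r$ and $\Sigma$. For Lebesgue-almost all stable $(A_1,\dots,A_r)$, the process (2) has the following properties.

(i) No direction is blind.

(ii) A stationary Markov process of order $r$ has the same law as (2) if and only if it has the same pair laws at all lags and satisfies Assumption 2.

Part (i) does not require Assumption 2. It covers all interactions among the last $r$ observations, in every feature of the conditional distribution. When the baseline has infinite order, the bound on the memory of the change disappears.

**Corollary 1.** Let $X_t=\sum_{j\ge1}A_jX_{t-j}+\varepsilon_t$ with $\varepsilon_t$ as in (2). Draw the $A_j$ independently from densities on $\{\|A_j\|<\rho_j\}$, in operator norm, where $\sum_j\rho_j<1$. For almost every draw, and simultaneously for all $r$, no square integrable $s(X_{t-1},\dots,X_{t-r},\varepsilon_t)$ with mean zero given the past is blind.

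### 3.2 Finite alphabets

Let $X_t$ take $m\ge2$ values and let $r\ge2$. Denote by $\mathcal P$ the set of strictly positive transition kernels of order $r$, which has dimension $(m-1)m^r$. Set
$$L_*=1+m+\dots+m^{r-1}.$$

**Theorem 2.** For every $K$ outside a proper algebraic subset of $\mathcal P$, the following hold.

(i) No direction is blind on $\{0,\dots,2L_*-r\}$.

(ii) Only finitely many $K'\in\mathcal P$ have the same pair laws as $K$ at these lags.

(iii) No other $K'\in\mathcal P$ has the same three-point laws as $K$.

Conversely, suppose that $\mathcal L$ contains fewer than $L_*$ positive lags. Then almost every $K\in\mathcal P$ lies on a smooth curve of distinct kernels with the same pair laws at all $\ell\in\mathcal L$.

Thus the worst case of Rosenblatt and Slepian (1962) needs $r+1$ time points, whereas two generically suffice for all but finitely many changes.

*Remark 1.* For $m=2$, the finite set in (ii) contains the time reversal of $K$. For $m\ge3$, we have not determined whether it consists of $K$ alone. We have also not determined whether Assumption 2 can be dropped from Theorem 1 (ii).

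### 3.3 General non-linear processes

Let $\mathcal K$ be the set of continuous, strictly positive transition densities of order $r$ on $[0,1]^p$, with the supremum norm. It is an open subset of a complete metric space, so Baire's theorem applies.

**Theorem 3.** For all $p$ and $r$, the densities in $\mathcal K$ with no blind direction contain a dense $G_\delta$ set.

## 4 All-lag extension of NP-MOJO

Write $\chi_{t,\ell}(u,v)=\exp(\imath\langle u,X_t\rangle+\imath\langle v,X_{t+\ell}\rangle)$. For a bandwidth $G$ and $G\le k\le n-G$, let
$$T(G,k)=\frac1{G^2}\sum_{\ell=0}^{G-1}2^{-\ell}\Big\|\sum_{t=k+1}^{k+G-\ell}\chi_{t,\ell}-\sum_{t=k-G+1}^{k-\ell}\chi_{t,\ell}\Big\|^2_{L^2(w)} .$$
This is a weighted sum of the single-lag statistics of McGonigle and Cho (2023). Like them, we use the selection rule of Eichinger and Kirch (2018). Fix $\eta\in(0,1)$. Select $k$ if $T(G,k)>\zeta_n$ and $k$ is the smallest maximiser of $T(G,\cdot)$ within distance $\eta G$ of $k$. Denote the selected points by $\hat\theta_1<\dots<\hat\theta_{\hat q}$.

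**Assumption 3.** (i) The number $q$ is fixed, $G\asymp n$, and $\min_j(\theta_{j+1}-\theta_j)\ge2G$.

(ii) Segment $j$ has transition density $K^{(j)}_{\tau_n}$. The paths $K_\tau^{(j)}$ satisfy Assumption 1 with a common baseline $K$ and directions $s^{(j)}$, where $s^{(j)}\ne s^{(j-1)}$.

(iii) $\tau_n\to0$ and $n\tau_n^2\to\infty$.

Nothing is assumed about the lags at which the changes are visible.

**Theorem 4.** Let Assumption 3 hold, and let $K$ have no blind direction, as in Theorems 1–3. If $n\zeta_n\to\infty$ and $\zeta_n/\tau_n^2\to0$, then
$$\mathsf P(\hat q=q)\to1\quad\text{and}\quad\max_{1\le j\le q}|\hat\theta_j-\theta_j|=O_P(\tau_n^{-2}).$$

The signal condition and the localisation rate cannot be improved even for a mean shift in Gaussian white noise (see, e.g., Verzelen et al., 2023). The proof uses standard moving sum arguments. What Theorems 1–3 add is that the conclusion holds for every direction.

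## 5 Choice of the set of lags

At a baseline with no blind direction, any finite-dimensional space of directions is covered by finitely many lags. Indeed, the null spaces of the responses on $\{0,\dots,L\}$ decrease to zero as $L$ grows. The next result counts these lags, and shows that the exceptional set in Theorem 1 cannot be removed. We use multi-index notation $\lambda^\alpha$, with $0^0=1$.

**Proposition 1.** In (2), let $p=1$ and $r\ge2$. Suppose that $z^r-\sum_jA_jz^{r-j}$ has distinct roots $\lambda_1,\dots,\lambda_r$.

(i) If $\lambda^\alpha=\lambda^\beta$ for some $\alpha\ne\beta$ with $|\alpha|=|\beta|$, then blind directions exist. This includes the case $A_r=0$.

(ii) Let $D\ge2$. If no polynomial direction of degree at most $D$ is blind on $\mathcal L$, then $\mathcal L$ has at least $\{\binom{D+r-1}{r}-1\}/(D-1)$ positive lags. For almost all coefficients, the lags below $2\binom{D+r-1}{r-1}$ suffice.

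Both bounds in (ii) are of order $D^{r-1}$, so no finite set of lags covers all directions. Some changes appear only at long lags, where the dependence is weak. The constants in Theorem 4 are therefore not uniform over directions. By (i), a change that lengthens the memory of a finite-order baseline can be blind.

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 37.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Davis, R. A. and Yau, C. Y. (2011). Comments on pairwise likelihood in time series models. *Statist. Sinica*, 21.

Dette, H., Hallin, M., Kley, T. and Volgushev, S. (2015). Of copulas, quantiles, ranks and spectra. *Bernoulli*, 21.

Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. *Bernoulli*, 24.

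Gilbert, E. J. (1959). On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 30.

Golomb, S. W. (1967). *Shift Register Sequences*. Holden-Day.

Hong, Y. (1999). Hypothesis testing in time series via the empirical characteristic function. *J. Amer. Statist. Assoc.*, 94.

Huang, K., Fu, X. and Sidiropoulos, N. D. (2018). Learning hidden Markov models from pairwise co-occurrences with application to topic modeling. *ICML*.

Jia, M. and Diaz-Rodriguez, J. (2026). Unsupervised text segmentation via kernel change-point detection on sentence embeddings. arXiv:2601.18788.

Khaleghi, A. and Ryabko, D. (2012). Multiple change point estimation in stationary ergodic time series. arXiv:1203.1515.

Luo, X., Xu, C., Xu, H., Madrid Padilla, C. M. and Wang, D. (2026). Optimal detection of general moment changes. arXiv:2609.36594.

Madrid Padilla, C. M., Xu, H., Wang, D., Madrid Padilla, O. H. and Yu, Y. (2023). Change point detection and inference in multivariate non-parametric models under mixing conditions. *NeurIPS*, 36.

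Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. *J. Amer. Statist. Assoc.*, 109.

McGonigle, E. T. and Cho, H. (2023). Nonparametric data segmentation in multivariate time series via joint characteristic functions. arXiv:2305.07581.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica*, 71.

Riechers, P. M. and Crutchfield, J. P. (2019). Fraudulent white noise: flat power spectra belie arbitrarily complex processes. arXiv:1908.11405.

Rosenblatt, M. and Slepian, D. (1962). $N$th order Markov chains with every $N$ variables independent. *J. Soc. Indust. Appl. Math.*, 10.

Song, H. (2026). Nonparametric change-point analysis: representations, calibration, and localization. arXiv:2611.32158.

van Aardenne-Ehrenfest, T. and de Bruijn, N. G. (1951). Circuits and trees in oriented linear graphs. *Simon Stevin*, 28.

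Varn, D. P., Canright, G. S. and Crutchfield, J. P. (2002). Discovering planar disorder in close-packed structures from x-ray diffraction. *Phys. Rev. B*, 66.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.*, 51.

Zhou, Z. (2012). Measuring nonlinear dependence in time-series, a distance correlation approach. *J. Time Ser. Anal.*, 33.

## Appendix A: Proofs of main results

Throughout, $C$ denotes a constant that may change between occurrences.

### A.1 Proof of Lemma 1

Let $f=\exp(\imath\langle u,X_0\rangle+\imath\langle v,X_\ell\rangle)$. Let $\mathbb E^t$ refer to the process that follows the stationary baseline up to time $t-1$ and uses $K_\tau$ afterwards. Then $\mathbb E^{\ell+1}f=\phi_{\ell,0}$, and $\mathbb E^tf\to\phi_{\ell,\tau}$ as $t\to-\infty$. Moreover,
$$\mathbb E^tf-\mathbb E^{t+1}f=\mathbb E\int(K_\tau-K)(y\mid S_{t-1})\,f_{\tau,t}(\dots,X_{t-1},y)\,dy,\tag{A.1}$$
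where $f_{\tau,t}$ is the conditional mean of $f$ given the history up to time $t$, when later steps use $K_\tau$.

By Assumption 1 (ii), $(K_\tau-K)/\tau\to sK$ in $L^1(\pi_0\otimes dy)$. Hence (A.1) is at most $C\tau$ in modulus. The same telescoping shows that changing finitely many steps from $K$ to $K_\tau$ moves the joint law by $O(\tau)$ in total variation. Therefore $f_{\tau,t}\to f_{0,t}$ in probability under the baseline, and (A.1) divided by $\tau$ tends to $\mathbb E\{s(Z_t)f\}$.

For $t<0$, we may subtract the constant $\phi_{\ell,\tau}$ from $f_{\tau,t}$ in (A.1). The difference is at most $C\rho^{|t|}V(S_t)$. By the Cauchy–Schwarz inequality, (A.1) is then at most $C\rho^{|t|}\tau\{\pi_0(M_\tau+M_0)V^2\}^{1/2}\le C\rho^{|t|}\tau$. Summing over $t\le\ell$ and using dominated convergence proves the lemma. ∎

### A.2 Proof of Theorem 1

Write (2) as $S_t=FS_{t-1}+B\varepsilon_t$ and $X_t=B^\top S_t$, where $F$ is the companion matrix and $B=(I,0,\dots,0)^\top$. Let $\Gamma=\mathsf{Var}(S_0)$, which is positive definite. Let $\Psi_j=B^\top F^jB$ for $j\ge0$, and $\Psi_j=0$ for $j<0$. The matrices $R_j=\mathsf{Cov}(S_j,X_0)$ satisfy
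$$R_j=F^j\Gamma B,\qquad R_{-j}=\Gamma(F^\top)^jB,\qquad j\ge0.\tag{A.2}$$

A polynomial has *bidegree* $(a,b)$ if it is homogeneous of degree $a$ in its first vector argument and of degree $b$ in its second. Both parts of the theorem reduce to the equation
$$\sum_{t=1}^\ell\sigma\big(R_{t-1}u,\Psi_{\ell-t}^\top v\big)+W\big(u,(F^\top)^\ell Bv\big)=0\quad\text{for all }\ell\ge0\text{ and }u,v\in\mathbb R^p.\tag{A.3}$$
Here $\sigma$ and $W$ are polynomials of bidegree $(a,b)$, with $a\ge0$ and $b\ge1$. By Lemma B.1, for almost all coefficients the only solution is $\sigma=0$, $W=0$, for every $(a,b)$. Fix such coefficients.

*Proof of (i).* Regard $s$ as a function of $(S_{t-1},\varepsilon_t)$, and define the entire function
$$\hat s(x,y)=\mathbb E\Big\{s(S_{-1},\varepsilon_0)\exp\Big(x^\top\Gamma^{-1}S_{-1}+y^\top\varepsilon_0-\tfrac12x^\top\Gamma^{-1}x-\tfrac12y^\top\Sigma y\Big)\Big\}.$$
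We have $\hat s(x,0)=0$, and $\hat s\equiv0$ only if $s=0$. Regressing the Gaussian variable $\langle u,X_0\rangle+\langle v,X_\ell\rangle$ on $(S_{t-1},\varepsilon_t)$ gives $\dot\phi_\ell[s](u,v)=\phi_\ell(u,v)\Lambda_\ell(\imath u,\imath v)$, where
$$\Lambda_\ell(u,v)=\sum_{t\le\ell}\hat s\big(R_{t-1}u+R_{t-1-\ell}v,\ \Psi_{-t}^\top u+\Psi_{\ell-t}^\top v\big).\tag{A.4}$$
The series converges locally uniformly for complex $(u,v)$. If $s$ is blind, then (A.4) vanishes for each homogeneous part of $\hat s$ separately.

Suppose that the part of degree $D$ is non-zero. Let $\sigma$ be its non-zero component of bidegree $(a,b)$, $a+b=D$, with the smallest $b$. Then $b\ge1$. We extract the terms of bidegree $(a,b)$ in $(u,v)$ from (A.4).

For $1\le t\le\ell$, the second argument of $\hat s$ is $\Psi^\top_{\ell-t}v$. By minimality of $b$, the contribution is $\sigma(R_{t-1}u,\Psi_{\ell-t}^\top v)$.

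For $t\le0$, put $z=(F^\top)^\ell Bv$. Then $R_{t-1-\ell}v=\Gamma(F^\top)^{1-t}z$ and $\Psi_{\ell-t}^\top v=B^\top(F^\top)^{-t}z$. These terms therefore sum to $W(u,z)$, for a polynomial $W$ that does not depend on $\ell$.

Thus (A.3) holds and $\sigma=0$, a contradiction. ∎

*Proof of (ii).* We first check Assumption 2 for the process (2). For $g=g(S_0)$, define $\hat g(x)$ as above, and let $\hat g_a$ be its homogeneous parts. The condition in Assumption 2 (i) gives $\hat g_a(R_tu)=0$ for all $t\ge0$. Then (A.3) holds with $\sigma(x,y)=\hat g_a(x)y_1$ and $W=0$. The condition in Assumption 2 (ii) gives $\hat g_0=0$, and (A.3) with $\sigma=0$ and $W(u,z)=\hat g_b(\Gamma z)$. In both cases $g=0$.

Conversely, let $X'$ have the same pair laws as (2) and satisfy Assumption 2. Its marginal is Gaussian, so all its joint moments are finite. Put $e_t=X'_t-\sum_jA_jX'_{t-j}$.

For a linear form $Y$ in either process, let $H_b[Y]$ be the coefficient of $z^b$ in $\exp(zY-z^2c/2)$. Here $c$ is the variance of that linear form under (2). For forms $Y_i$ that are uncorrelated under (2),
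$$H_b\Big[\sum_iY_i\Big]=\sum_{\sum_i b_i=b}\ \prod_iH_{b_i}[Y_i].\tag{A.5}$$
Set $g_b(S'_{t-1},y)=\mathbb E(H_b[y^\top e_t]\mid S'_{t-1})$, a homogeneous polynomial of degree $b$ in $y$. We prove by induction that $g_b=0$ for all $b\ge1$. Assume that $g_1=\dots=g_{b-1}=0$.

**Step 1.** Apply (A.5) to
$$v^\top X'_\ell=\{(F^\top)^\ell Bv\}^\top S'_0+\sum_{t=1}^\ell(\Psi_{\ell-t}^\top v)^\top e_t .$$
Multiply by $H_a[u^\top X'_0]$ and take expectations. By the Markov property and the induction hypothesis, a term vanishes if its last non-zero index $b_t$ has $t\ge1$ and $b_t<b$. Subtract the same identity for the process (2). The left-hand sides are pair moments and cancel, leaving
$$\sum_{t=1}^\ell\mathbb E\big\{H_a[u^\top X'_0]\,g_b(S'_{t-1},\Psi_{\ell-t}^\top v)\big\}+W\big(u,(F^\top)^\ell Bv\big)=0.\tag{A.6}$$
Here $W(u,z)=\mathbb E(H_a[u^\top X'_0]H_b[z^\top S'_0])-\mathbb E(H_a[u^\top X_0]H_b[z^\top S_0])$.

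**Step 2.** We claim that there is a polynomial $\sigma$ of bidegree $(a,b)$ with
$$\mathbb E\big\{H_a[u^\top X'_{-t}]\,g_b(S'_0,y)\big\}=\sigma(R_tu,y),\qquad t\ge0.\tag{A.7}$$
By linear extension, it suffices to show that any finite relation $\sum_ic_i(R_{t_i}u_i)^{\otimes a}=0$ with $t_i\ge0$ forces
$$f(S'_0):=\sum_ic_i\,\mathbb E\big(H_a[u_i^\top X'_{-t_i}]\mid S'_0\big)=0 .$$
Under (2), the corresponding function is $\sum_ic_iH_a[(R_{t_i}u_i)^\top\Gamma^{-1}S_0]$. This vanishes by the relation. For bounded $h$ and $j\ge1-r$, conditional independence given $S'_0$ yields
$$\mathbb E\{f(S'_0)h(X'_j)\}=\sum_ic_i\,\mathbb E\{H_a[u_i^\top X'_{-t_i}]h(X'_j)\}.$$
The right-hand side involves only pair laws. It therefore equals its value under (2), which is zero. Assumption 2 (ii) gives $f=0$, proving the claim.

**Step 3.** Equations (A.6) and (A.7) give (A.3), so $\sigma=0$ for every $a$. Polynomials are dense in $L^2$ of a Gaussian law. Hence $\mathbb E\{g_b(S'_0,y)\mid X'_{-t}\}=0$ for all $t\ge0$, and Assumption 2 (i) gives $g_b=0$.

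The conditional moments of $e_t$ given the past are thus those of $\mathcal N_p(0,\Sigma)$. This law is determined by its moments, so $X'$ is a stationary solution of (2). ∎

### A.3 Proof of Corollary 1

Formula (A.4) remains valid, with $\Psi_j$ the moving average coefficients and $R_j=\mathsf{Cov}(S_j,X_0)$. Fix $r$ and $D$. Consider the linear map $\hat s\mapsto(\Lambda_\ell)_{\ell\ge0}$ on homogeneous polynomials of degree $D$ that vanish at $y=0$. Its matrix entries are continuous and analytic in $A=(A_j)$ on the open unit ball of $\ell^1$, because $\Psi=(I-A)^{-1}$ in the convolution algebra.

By Theorem 1, some maximal minor is non-zero at a point $(A_1^0,\dots,A_r^0,0,\dots)$ with $\|A_j^0\|<\rho_j$. By continuity, there is $J\ge r$ such that the minor stays non-zero when the coordinates beyond $J$ take any admissible values. For each fixed tail, the minor is therefore a non-zero analytic function of $(A_1,\dots,A_J)$. By Fubini's theorem, it is almost surely non-zero. There are countably many $(r,D)$, and (A.4) splits by degree, so the result follows. ∎

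### A.4 Proof of Theorem 2

Label the alphabet $\mathcal A=\{0,\dots,m-1\}$ and put $N=m^r$. Pair probabilities are rational functions of $K$. By Lemma 1, their derivatives along $K(1+\tau s)$ all vanish at lag $\ell$ exactly when $\dot\phi_\ell[s]\equiv0$. Lemma B.2 gives one $K$ at which the Jacobian of all pair probabilities is injective. Some maximal minor is thus a non-zero rational function, and injectivity holds outside a proper algebraic subset.

**Step 1.** We bound the lags by a classical realisation argument (cf. Gilbert, 1959). Let $f$ be the vector consisting of $1$ and the indicators $\mathbb I\{X_{-i}=a\}$, for $a\ne0$ and $0\le i<L_*$. Let $g_t$ consist of $1$ and the indicators $\mathbb I\{X_{t+1-r+j}=b\}$, for $b\ne0$ and $0\le j<L_*$. Both vectors have length $1+(m-1)L_*=N$.

Let $U$ have columns $\mathbb E(f\,\mathbb I\{S_0=x\})$, and let $O$ have rows $\mathbb E(g_0^\top\mid S_0=x)$. With $M$ the transition matrix on states, $\mathbb E(fg_t^\top)=UM^tO$ for $t\ge0$.

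By Lemma B.3, $O$ is generically invertible. Up to transposition, relabelling and a positive diagonal factor, $U$ is the matrix $O$ of the reversed chain. Time reversal is a rational involution of $\mathcal P$, so $U$ is generically invertible too. With $H=UO$ and $H'=UMO$, we obtain
$$\mathbb E(fg_t^\top)=H(H^{-1}H')^t .$$
The entries of $H$ and $H'$ involve only lags up to $2L_*-r$. All pair probabilities are therefore smooth functions of those at these lags, which proves (i).

**Step 2.** Let $\Phi$ map $K$ to its pair laws at these lags. Let $\mathcal Z$ be a proper algebraic subset outside which $\Phi$ is an immersion. The fibres of $\Phi$ on $\mathcal P\setminus\mathcal Z$ are discrete and semialgebraic, hence finite.

Semialgebraic maps do not increase dimension, and those with finite fibres preserve it (Bochnak et al., 1998). Thus $\Phi^{-1}(\Phi(\mathcal Z))$ has smaller dimension than $\mathcal P$, and lies in a proper algebraic subset. For $K$ outside that subset, the whole fibre of $K$ avoids $\mathcal Z$ and is finite. This proves (ii).

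**Step 3.** The matrices $H_c=\mathbb E(f\,\mathbb I\{X_1=c\}g_1^\top)$ depend only on three-point laws. They equal $UM_cO$, where $M_c$ keeps the transitions that append $c$. Hence $\mathsf P(X_1=c_1,\dots,X_t=c_t)$ is the $(1,1)$ entry of $H_{c_1}H^{-1}H_{c_2}\cdots H^{-1}H_{c_t}$. Any $K'$ with the same three-point laws has the same invertible $H$ and the same $H_c$. This proves (iii).

**Step 4.** The pair laws at lag zero and at $L$ positive lags are determined by $(m-1)+L(m-1)^2$ numbers. For $L<L_*$, this is less than $(m-1)m^r$. The rank of a rational map is locally constant almost everywhere, so the constant rank theorem gives the converse. ∎

### A.5 Proof of Theorem 3

We may assume $r\ge2$. Let $\mathcal E$ be the subspace of $L^2([0,1]^{p(r+1)})$ defined by $\int\mu(x,y)\,dy=0$. Multiplication by the density of $Z_0$ maps directions bijectively onto $\mathcal E$.

For $f=\sum_{\ell\le L}f_\ell(X_0,X_\ell)$ with bounded real $f_\ell$, let $Q(K,f)$ be the projection onto $\mathcal E$ of
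$$z\mapsto\sum_{t\le L}\{\mathbb E_K(f\mid Z_t=z)-\mathbb E_Kf\}.$$
A blind direction corresponds to a non-zero $\mu\in\mathcal E$ that is orthogonal to every $Q(K,f)$.

We need one continuity property. Suppose that measurable transition densities $K_i$ converge to $K$ in measure, with $0<c\le K_i\le C$. Then $Q(K_i,f)\to Q(K,f)$ in $L^2$. Indeed, Doeblin's condition holds uniformly. So the stationary laws converge in total variation, and the series has a uniform geometric bound. The finite-dimensional densities converge in $L^1$ and are bounded above and away from zero, so each term converges.

Choose dyadic step functions $\mu_1,\mu_2,\dots$ that are dense in $\mathcal E$. Set
$$\mathcal O_{ij}=\{K\in\mathcal K:\|Q(K,f)-\mu_i\|_2<1/j\text{ for some }f\}.$$
These sets are open, and no $K$ in their intersection has a blind direction. It remains to prove that each is dense.

Take $K\in\mathcal K$ and $0<\delta<\min K/2$. Choose a transition density $K'$ within $\delta$ of $K$ in supremum norm and constant on products of dyadic cubes, at a resolution finer than that of $\mu_i$. Under $K'$, the cubes visited form a chain of order $r$. Given this chain, the observations are independent and uniform in their cubes.

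After a small perturbation, we may assume that the chain satisfies Theorem 2 (i). For $f$ depending only on the cubes, $Q(K',f)$ is a step function. No non-zero step function in $\mathcal E$ at this resolution is orthogonal to all such $Q(K',f)$. Hence $\mu_i=Q(K',f)$ for some $f$.

Finally, take continuous $h_l$ with $|h_l|\le\delta$ and $h_l\to K'-K$ in measure. Put $K_l=K+h_l-\int h_l\,dy$. Then $K_l\in\mathcal K$ is within $2\delta$ of $K$, and $K_l\to K'$ in measure. By the continuity property, $K_l\in\mathcal O_{ij}$ for large $l$. ∎

### A.6 Proof of Theorem 4

We work in the real Hilbert space of sequences $(f_\ell)_{\ell\ge0}$ with squared norm $\sum_\ell2^{-\ell}\|f_\ell\|^2_{L^2(w)}$. For $t$ in segment $j$, let $Y_t=(\chi_{t,\ell})_{\ell\ge0}$ be computed entirely from $X^{(j)}$. Set
$$\Delta_k=\frac1G\Big(\sum_{t=k+1}^{k+G}Y_t-\sum_{t=k-G+1}^kY_t\Big).$$
At lag $\ell$, at most $C\ell$ summands differ from those in the statistic. Thus $T(G,k)=\|\hat\Delta_k\|^2$, where $\|\hat\Delta_k-\Delta_k\|\le C/G$.

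Let $\delta_j=(\phi^{(j)}_\ell-\phi^{(j-1)}_\ell)_{\ell\ge0}$. Then $\mathbb E\Delta_k=(1-|k-\theta_j|/G)\delta_j$ if $|k-\theta_j|<G$, and $\mathbb E\Delta_k=0$ if there is no such $j$. By Lemma 1, $\|\delta_j\|/\tau_n$ converges to the norm of $(\dot\phi_\ell[s^{(j)}-s^{(j-1)}])_{\ell\ge0}$. This norm is positive because no direction is blind.

**Step 1.** Within a stationary segment, decompose $\chi_{t,\ell}-\mathbb E\chi_{t,\ell}$ into its martingale differences at times $t+\ell-i$, $i\ge0$. By Assumption 1 (i), their $L^2$ norms are at most $C\min(1,\rho^{i-\ell})$. Apply Doob's inequality for each $i$, and sum over $i$, over the lags and over the finitely many segments. This gives
$$\mathbb E\max_{h\le H}\Big\|\sum_{t=a+1}^{a+h}(Y_t-\mathbb EY_t)\Big\|^2\le CH.$$
A union bound over dyadic ranges of $h$ yields
$$\mathsf P\Big(\sup_{h\ge H}\frac1h\Big\|\sum_{t=a+1}^{a+h}(Y_t-\mathbb EY_t)\Big\|>x\Big)\le\frac{C}{Hx^2}.\tag{A.8}$$
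Both bounds also hold for sums running backwards from $a$.

**Step 2.** By Step 1, $\max_k\|\hat\Delta_k-\mathbb E\Delta_k\|=O_P(n^{-1/2})=o_P(\tau_n)$. The following therefore hold with probability tending to one. The threshold is exceeded only within distance $G$ of a change point. Every selected point is within $o(G)$ of some $\theta_j$, since otherwise moving towards $\theta_j$ would increase $T$. The smallest maximiser over $|k-\theta_j|<G$ is selected. As selected points are more than $\eta G$ apart, $\hat q=q$.

**Step 3.** For $h=|k-\theta_j|\in[c\tau_n^{-2},G)$, write
$$\hat\Delta_k-\hat\Delta_{\theta_j}=-\frac hG(\delta_j+\xi_k),\qquad\hat\Delta_k+\hat\Delta_{\theta_j}=\Big(2-\frac hG\Big)(\delta_j+\xi'_k).$$
Up to $O(1/h)$, $\xi_k$ is a fixed combination of three centred averages of length $h$, anchored at $\theta_j$ and $\theta_j\pm G$. By (A.8) and Step 2, all $\|\xi_k\|$ and $\|\xi_k'\|$ are at most $\|\delta_j\|/4$ with probability at least $1-C/c-o(1)$. On this event, the inner product of the two displayed vectors is negative. It equals $T(G,k)-T(G,\theta_j)$, so $|\hat\theta_j-\theta_j|<c\tau_n^{-2}$. ∎

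### A.7 Proof of Proposition 1

The map $s\mapsto\hat s$ is a bijection on polynomials that preserves degree. The homogeneous $\hat s$ of degree $D$ that vanish at $y=0$ form a space of dimension $\binom{D+r-1}{r}\asymp D^r$.

Let $\nu_a$ be the number of distinct values of $\lambda^\alpha$ with $|\alpha|=a$. By (A.2) and (A.4), the coefficient of $u^av^b$ in $\Lambda_\ell$ is a linear combination of the sequences
$$(\lambda^\beta)^\ell\quad\text{and}\quad\sum_{t=1}^\ell(\lambda^\alpha)^{t-1}(\lambda^\beta)^{\ell-t},\qquad|\alpha|=a,\ |\beta|=b.$$
It therefore satisfies a monic linear recurrence of order $\nu_a+\nu_b$, and vanishes once its first $\nu_a+\nu_b$ terms do. Since $\nu_a\le\binom{D+r-1}{r-1}$, Theorem 1 gives the upper bound in (ii). For the lower bound, the marginal imposes one linear constraint on $\hat s$, and each positive lag imposes at most $D-1$ more.

For (i), let $\alpha$ be lexicographically larger than $\beta$. By repeated replacement, every product of $a$ roots equals some $\lambda^\gamma$ with $|\gamma|=a$ and $\gamma\not\ge\alpha$ componentwise. Hence $\nu_a=O(a^{r-2})$. Vanishing of all $\Lambda_\ell$ then imposes only $O(D^{r-1})$ constraints, which leaves non-zero solutions for large $D$. If $A_r=0$, say $\lambda_1=0$, then $\lambda_1^2=\lambda_1\lambda_2$. ∎

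## Appendix B: Supporting lemmas

### B.1 For Theorem 1

**Lemma B.1.** Fix $\Sigma$. For almost all stable $(A_1,\dots,A_r)$, and all $a\ge0$ and $b\ge1$, equation (A.3) implies $\sigma=0$ and $W=0$.

*Proof.* A linear change of coordinates reduces to $\Sigma=I$. For fixed $(a,b)$, (A.3) is a linear system in finitely many unknowns, with entries analytic in the coefficients. The stability region is connected, as the paths $A_j\mapsto c^jA_j$, $0\le c\le1$, show. It therefore suffices to find one parameter at which the system is injective.

Take $p$ independent scalar autoregressions. Let the $i$-th have roots $\lambda_{i1},\dots,\lambda_{ir}\in(0,1)$, with all $pr$ roots algebraically independent over $\mathbb Q$. The numbers $\lambda^\alpha$, $\alpha\in\mathbb N_0^{pr}$, are then distinct. Write $\bar\alpha=(\sum_h\alpha_{ih})_{i\le p}$. The matrix $\Psi_j$ is diagonal, with entries
$$\psi_{ij}=\sum_h\gamma_{ih}\lambda_{ih}^j,\qquad\gamma_{ih}=\prod_{h'\ne h}(1-\lambda_{ih'}/\lambda_{ih})^{-1}.$$

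In an eigenbasis of $F$, the coordinates of $R_tu$ are constant multiples of $\lambda_{ih}^tu_i$. No constant is zero, because $(R_0,\dots,R_{r-1})=\Gamma$ is invertible. In an eigenbasis of $F^\top$, the coordinates of $(F^\top)^\ell Bv$ are constant multiples of $\lambda_{ih}^\ell v_i$. These constants are also non-zero, because every eigenvector of $F$ has a non-zero first block. Rescale both bases so that all the constants equal one.

In these bases, write $\sigma(x,y)=\sum\sigma_{\alpha\kappa}x^\alpha y^\kappa$ and $W(u,z)=\sum_\beta W_\beta(u)z^\beta$. Take the coefficient of $v^\kappa$ in (A.3) and form its generating function in $\ell$. This gives an identity of rational functions of $\omega$:
$$\omega\,\Xi_\kappa(\omega)\sum_{|\alpha|=a}\frac{\sigma_{\alpha\kappa}u^{\bar\alpha}}{1-\omega\lambda^\alpha}+\sum_{\bar\beta=\kappa}\frac{W_\beta(u)}{1-\omega\lambda^\beta}=0,\tag{B.1}$$
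where
$$\Xi_\kappa(\omega)=\sum_{j\ge0}\omega^j\prod_i\psi_{ij}^{\kappa_i}=\sum_{\bar\beta=\kappa}\frac{\kappa!}{\beta!}\,\frac{\gamma^\beta}{1-\omega\lambda^\beta}.$$

If $\bar\alpha=\kappa$, then $\Xi_\kappa$ has a simple pole at $\lambda^{-\alpha}$. The double pole of (B.1) there must vanish, so $\sigma_{\alpha\kappa}=0$.

If $\bar\alpha\ne\kappa$, the residue of (B.1) at $\lambda^{-\alpha}$ gives $\sigma_{\alpha\kappa}\Xi_\kappa(\lambda^{-\alpha})=0$. Now
$$\Xi_\kappa(\lambda^{-\alpha})=\sum_{\bar\beta=\kappa}\frac{\kappa!}{\beta!}\,\frac{\gamma^\beta}{1-\lambda^{\beta-\alpha}}$$
is a rational function of $\lambda$ over $\mathbb Q$. By algebraic independence, it is enough to show that this function is not identically zero on $(0,\infty)^{pr}$.

The vectors $\beta-\alpha$ in the sum all have the same non-zero block sums $\kappa-\bar\alpha$. Hence no two of them are parallel, and none is parallel to a vector with zero block sums. In the coordinates $\log\lambda$, the hyperplanes $\lambda^{\beta-\alpha}=1$ are therefore distinct from each other and from the hyperplanes $\lambda_{ih}=\lambda_{ih'}$. Near a general point of one of them, exactly one summand is unbounded. So the function is not identically zero.

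Thus $\sigma=0$, and (B.1) then gives $W=0$. ∎

### B.2 For Theorem 2

We write states as words in $\mathcal A^r$, oldest symbol first, and transitions as words in $\mathcal A^{r+1}$. Let $\mathcal G$ be the de Bruijn graph with vertex set $\mathcal A^{r-1}$. Its edges are the states, each directed from its prefix to its suffix. Its *root* is $0^{r-1}$.

**Lemma B.2.** Some $K\in\mathcal P$ has no blind direction.

*Proof.* We let $K$ degenerate so that the response becomes triangular.

**Step 1: a limiting form of the response.** Put $\mu(e)=\mathsf P(Z_0=e)s(e)$. Directions correspond to arrays $\mu$ with $\sum_b\mu(xb)=0$ for every state $x$. The response of $\mathsf P(X_0=a,X_\ell=b)$ is
$$\sum_{t\ge0}\sum_e\mu(e)\,\mathsf P(X_{t-\ell}=a,\,X_t=b\mid Z_0=e).\tag{B.2}$$
Given $Z_0=e$, the future is generated by $K$. The past is generated independently by the reversed kernel $\tilde K$.

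Suppose that $(K,\tilde K)$ tends to a pair of deterministic rules, each leading every state to the fixed state $0^r$. Near such a limit, $M^N$ contracts total variation distances by a factor of at most $1/2$. The terms of (B.2) with $t>\ell$ then decay geometrically and uniformly, so we may pass to the limit.

The limiting rules extend each $e$ to a finitely supported sequence $\omega_e\in\mathcal A^{\mathbb Z}$, with the last symbol of $e$ at time $0$. Injectivity of a linear map on a finite-dimensional space is an open condition. It thus suffices to find a limit at which
$$\sum_e\mu(e)\,\#\{t\ge0:\omega_e(t-\ell)=a,\ \omega_e(t)=b\}=0\quad\text{for all }\ell\ge0\text{ and }a,b\ne0\tag{B.3}$$
forces $\mu=0$. Times $t<0$ may also be counted in (B.3). Their contribution depends only on the initial state of $e$, and so cancels.

We construct limits from positive weights on transitions, with inflow equal to outflow at every state. Such weights define a stationary chain. Its kernel $K$ is proportional to the outgoing weights, and $\tilde K$ to the incoming weights.

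**Step 2: the case $m=2$.** We use a maximal linear shift register (Golomb, 1967). It lists the non-zero states as $x_1=0^{r-1}1,x_2,\dots,x_{N-1}=10^{r-1}$. A linear isomorphism $\mathbb F_2^r\to\mathbb F_N$ sends $x_i$ to $g^{i-1}$, where $g$ generates $\mathbb F_N^\times$. The two possible successors of $x_i$ are $g^i$ and $g^i+1$.

Put $x_0=0^r$. Add together weight $1$ on the loop at $x_0$, weight $\delta$ on the cycle $x_0\to x_1\to\dots\to x_{N-1}\to x_0$, and weight $\delta^2$ on all transitions. As $\delta\to0$, both rules fix $x_0$ and otherwise follow the cycle.

Let $\mathrm{len}(e)$ be the number of non-zero states along $\omega_e$, counted with multiplicity. Apart from the loop at $x_0$, there are three types of transition.

- The transitions on the cycle give shifts of one sequence, with $\mathrm{len}=N-1$.
- The transition $x_{N-1}\to x_1$ has $\mathrm{len}=2(N-1)$.
- For $1\le i\le N-2$, the transition $x_i\to x_{i'}$ off the cycle has $\mathrm{len}=i+N-i'$. Here $g^{i'-1}=g^i+1$, so $g^{-\mathrm{len}}=1+g^{-i}$. These lengths are distinct and non-zero modulo $N-1$.

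The first and last ones in $\omega_e$ are $\mathrm{len}(e)-r$ apart. Sequences of distinct lengths therefore have linearly independent counts in (B.3), taken over all $t$ with $a=b=1$.

It follows that $\mu$ vanishes on the last two types and sums to zero over the cycle. The constraint $\sum_b\mu(xb)=0$ then gives $\mu=0$ on the cycle transitions leaving $x_1,\dots,x_{N-1}$. Hence $\mu$ also vanishes on $x_0\to x_1$, and so on the loop.

**Step 3: the construction for $m\ge3$.** Write $*=m-1$. Call the vertices $*^k0^{r-1-k}$, $1\le k\le r-1$, *special*. Order the outgoing edges at each vertex by the symbol appended. Use the order $1,\dots,*,0$ at special vertices, and $0,1,\dots,*$ elsewhere.

From any vertex other than the root, last edges append $*$ until a special vertex is reached, and then append zeros until the root is reached. They thus form a spanning tree directed to the root. In a directed graph with equal in- and out-degrees, this implies that the walk from the root that always takes the first unused edge is an Eulerian circuit (van Aardenne-Ehrenfest and de Bruijn, 1951).

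The circuit lists all states as $x_0=0^r,x_1,\dots,x_{N-1}$. Let $y_i$ be the last symbol of $x_i$, and put $y_i=0$ for $i<0$. Then $y_1=1$ and $y_2=\dots=y_r=0$.

Let $\mathsf f(x)$ be the first edge leaving the suffix of $x$. This rule appends $1$ at special vertices and $0$ elsewhere. After any $1$ it appends only zeros, because special vertices contain no $1$. So it leads every state to $x_0$. By construction of the walk, $\mathsf f(x_i)\in\{x_0,\dots,x_{i+1}\}$.

Split $x_1,\dots,x_{N-1}$ into maximal runs $x_i,\dots,x_{i'}$ in which $\mathsf f$ maps each state to the next. Both $\{x_0,\dots,x_{i-1}\}$ and $\{x_0,\dots,x_{i'}\}$ are closed under $\mathsf f$. Since the loop is the only cycle of $\mathsf f$, the state $\mathsf f(x_{i'})$ lies in the first of these sets.

For each run, put weight $\delta^i$ on the closed walk that follows $x_0,x_1,\dots,x_{i'}$ and then returns to $x_0$ by $\mathsf f$. Add weight $1$ on the loop and $\delta^N$ on all transitions. A state in a run is visited once by the walk of that run, and by no heavier walk. As $\delta\to0$, the forward rule therefore tends to $\mathsf f$. The backward rule tends to $x_i\mapsto x_{i-1}$, with $x_0$ fixed.

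**Step 4: injectivity for $m\ge3$.** We use the following fact about a finitely supported sequence $(c_i)_{i\ge0}$ and an integer $\ell_0\ge1$:
$$\sum_ic_i\,\mathbb I\{y_{i+1-\ell}=1\}=0\ \text{ for all }\ell\ge\ell_0\quad\Longrightarrow\quad c_i=0\ \text{ for all }i\ge\ell_0.\tag{B.4}$$
To see this, take $\ell$ to be the largest $i$ with $c_i\ne0$, and use $y_1=1$ and $y_i=0$ for $i\le0$.

Let $b\notin\{0,1\}$. The rule $\mathsf f$ never appends $b$. So (B.3) with $a=1$ gives the hypothesis of (B.4), with $c_i=\mu(x_ib)$ and $\ell_0=1$. Also, (B.3) with $a=b$ and $\ell=0$ gives $\sum_ic_i=0$. Hence $\mu(x_ib)=0$ for all $i$.

It remains to treat $\mu_i:=\mu(x_i1)=-\mu(x_i0)$, where we set $\mu_i=0$ for $i\ge N$. After time $0$, the sequence $\omega_{x_i1}$ is zero. The sequence $\omega_{x_i0}$ is either zero after time $0$, or has a single further $1$ at a time $j(i)\in\{1,\dots,r-1\}$. Let $\mathcal J$ be the set of indices of the second kind. For $i\in\mathcal J$, the state $x_i$ contains $*$, so $i>r$.

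For $a=b=1$ and $\ell\ge r$, (B.3) is the hypothesis of (B.4) with
$$c_i=\mu_i-\sum_{i'\in\mathcal J:\ i'+j(i')=i}\mu_{i'} .$$
Thus $c_i=0$ for $i\ge r$. Every $i'$ in the sum satisfies $r<i'<i$, so induction gives $\mu_i=0$ for $i\ge r$. The remaining indices lie outside $\mathcal J$, and the argument for $b\notin\{0,1\}$ applies to them. Hence $\mu=0$. ∎

**Lemma B.3.** The determinant of the matrix $O$ in Appendix A.4 is a non-zero polynomial in $K$.

*Proof.* The columns of $O$ are $1$ and $M^jo_b$, for $b\ne0$ and $0\le j<L_*$. Here $o_b(x)$ indicates that the oldest symbol of $x$ is $b$. It suffices to find a deterministic kernel at which these columns are independent.

Delete the edge $0^r$ from $\mathcal G$. The group of order $m-1$ that cyclically permutes the non-zero symbols acts freely on the remaining edges, and on all vertices except the root. The quotient graph is strongly connected and has $L_*$ edges. Its in- and out-degrees are both $1$ at the root, and both $m$ elsewhere.

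An Eulerian circuit of the quotient, started at the root, lifts to $m-1$ trails of length $L_*$. These trails partition the non-zero states, and end at the distinct states $b0^{r-1}$. Let the kernel follow the trails and then stay at $0^r$.

If $x$ lies $i$ steps before $b0^{r-1}$, then $M^io_{b'}(x)=\mathbb I\{b=b'\}$, and $M^jo_{b'}(x)=0$ for $j>i$. At $0^r$, only the constant column is non-zero. After reordering, $O$ is therefore triangular with unit diagonal. ∎
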